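# STOCHASTIC APPROXIMATIONS FOR FINITE-STATE MARKOV CHAINS THAT LOSE ERGODICITY ON THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The a.s. convergence theorem of Ma, Makowski and Shwartz for projected Stochastic Approximations requires the driving chain to have one recurrent class at every parameter value. Here the chain may split into several classes on disjoint "walls" of the constraint set, such as the end points of an interval, the base of a cylinder or an entire smooth boundary. The data are Lipschitz, the mean ODE is asymptotically stable, and the gains decrease with $a_n\log n\to0$. At a wall, the vanishing transition probabilities must be of integer order in the distance, the mean field must point inward, and each class must contain a cycle that pushes inward. The iterates then converge a.s. if $\sum a_n^\kappa=\infty$, where $\kappa$ is an integer computed from the model.

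A converse is proved when $1/a_n$ has bounded increments. For such gains the condition is also necessary if each wall carries two classes, one of which drifts outward. In some models every square-summable sequence of this kind fails, while slower ones succeed. The results are applied to steering the cost of a Markov decision process with two multichain policies.

**Keywords:** Stochastic Approximation, Markov chains, loss of ergodicity, rare transitions, Poisson equation, Adaptive Control.

## 1. INTRODUCTION

Many adaptive schemes tune a parameter while observing a Markov chain whose law depends on that parameter. If the parameter is confined to a compact convex set $G\subset\mathbb R^p$ and the chain lives on a finite set $S$, such a scheme reads

$$\eta_{n+1}=\Pi_G\{\eta_n+a_nf(\eta_n,X_{n+1})\},\qquad P[X_{n+1}=y\mid\mathcal F_n]=p_{X_ny}(\eta_n).\tag{1.1}$$

Here $\Pi_G$ is the nearest-point projection and $\mathcal F_n$ is the history up to time $n$.

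Ma, Makowski and Shwartz [13, Thm. 2.1] proved that $\eta_n$ converges a.s. for decreasing gains with $\sum a_n=\infty$ and $\sum a_n^2<\infty$. They assume Lipschitz data and an asymptotically stable mean ODE. They also require *every* matrix $P(\eta)=(p_{xy}(\eta))$ to be aperiodic with a single recurrent class. Their proof uses the Poisson equation, after Métivier and Priouret [14]. Other work allows slower gains [6,10,12] or gives finite-time bounds [15], again by comparing the iterates with the ODE.

The recurrence hypothesis is most fragile on the boundary of $G$. If $\eta$ is the bias of a coin that selects one of two policies, then every proper mixture has the transitions of both. Either policy alone may split the state space, and the projection puts the iterates exactly on these bad values.

Two existing approaches bear on this situation. Borkar [3] and Yaji and Bhatnagar [16] allow several invariant laws and replace the ODE by a differential inclusion. If one class drifts outward, the projected inclusion has solutions that stay on the boundary, so convergence to the boundary is not excluded. Benaïm and Raimond [2] and Andrieu and Vihola [1] let ergodicity deteriorate, but slowly enough for averaging to survive. In [1] this is arranged by changing the projection. Neither approach decides the fate of (1.1). Indeed, Section 3 gives models with the same inclusion and opposite behavior.

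The purpose of this paper is to prove convergence of (1.1), unmodified, when the recurrence hypothesis fails on suitable parts of the boundary. The mechanism is as follows. A class that drifts outward holds the iterates within $O(a_n)$ of the boundary, where a transition vanishing to order $r$ has probability of order $a_n^r$. The gains must be large enough for the chain to find a class from which the iterates can climb away. Under the structural conditions (A1)–(A5) below, it suffices that $\sum a_n^\kappa=\infty$ for an explicit $\kappa$. The theorem of [13] is the case without degeneracy. In that case the wider range of gains and the removal of aperiodicity are not claimed as new.

Several ideas are borrowed from the theory of chains with rare transitions. The criterion resembles Hajek's condition for simulated annealing [9]. The tree formula and the hierarchy of time scales come from Freidlin and Wentzell [8], and the language of resistances from Young [17]. The two exponents used below adapt Ellison's radius and modified coradius [7]. The weighted occupation sums of Section 5 follow Connors and Kumar [5]. In those works the small parameter is prescribed, whereas here it is the distance of the iterate to the boundary, which is driven by the chain and can vanish. Gain-dependent boundary traps, with a different cause, also occur in the two-armed bandit algorithm [11].

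Section 2 states the results, and Section 3 gives an example and an application. Section 4 studies the chain with frozen parameter. Section 5 proves that the iterates escape from the boundary, and Section 6 proves the converse.

As for notation, $I(A)$ is the indicator of $A$, $d$ is the cardinality of $S$, and $B\ge1$ is a bound for $|f|$. Thus $|\eta_{n+1}-\eta_n|\le Ba_n$. The letter $K$ denotes finite positive constants that may change from line to line. Functions on $S$ are treated as column vectors.

## 2. THE STOCHASTIC APPROXIMATIONS: SET-UP AND RESULTS

### The Stochastic Approximation

The algorithm (1.1) may be started at any time $n_0$ from any point of $G\times S$. The gains are deterministic and satisfy

$$0<a_n\downarrow0,\qquad\sum\nolimits_na_n=\infty,\qquad a_n\log n\to0.\tag{2.1}$$

The gains of [13] satisfy (2.1), since a decreasing square-summable sequence is $O(n^{-1/2})$.

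Let $D$ be a nonempty compact subset of $\partial G$, and put $\varphi(\eta)=\operatorname{dist}(\eta,D)$. Call $D$ a *wall* if there is a Lipschitz field $e$ of unit vectors near $D$ such that

$$\varphi(\Pi_G\{\eta+v\})=\big(\varphi(\eta)+\langle e(\eta),v\rangle\big)^++O(|v|^2),\tag{2.2}$$

uniformly for $\eta\in G$ near $D$ and small $v$. An end point of an interval is a wall. So is the base $\{0\}\times G'$ of a cylinder $[0,1]\times G'$, for instance a facet of a box. If $G$ is a convex body with $C^2$ boundary, then $\partial G$ is a wall, as a Taylor expansion of the signed distance shows.

The *push* of a state $x$ near a wall is $u(\eta,x)=\langle e(\eta),f(\eta,x)\rangle$.

### The assumptions

**(A1)** The mappings $\eta\mapsto p_{xy}(\eta)$ and $\eta\mapsto f(\eta,x)$ are Lipschitz on $G$.

**(A2)** There is a finite, possibly empty, family of pairwise disjoint walls, off which $P(\eta)$ has a single recurrent class. Near each of these walls,

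$$p_{xy}(\eta)=\varphi(\eta)^{r(x,y)}q_{xy}(\eta),\qquad r(x,y)\in\{0,1,2,\dots,\infty\},\tag{2.3}$$

where $q_{xy}$ is Lipschitz and bounded away from zero, $\varphi^0=1$ and $\varphi^\infty=0$.

From now on "wall" means a member of this family. When $p=1$, (2.3) holds for every analytic $P$.

Off the walls, let $\pi(\eta)$ be the invariant law of $P(\eta)$ and put $F(\eta)=\sum_x\pi(\eta,x)f(\eta,x)$. By Lemma 4.1, both extend to Lipschitz mappings on $G$. With $N_G$ the outward normal cone, the mean ODE is

$$\dot y\in F(y)-N_G(y).\tag{2.4}$$

It has a unique solution from each point of $G$, depending continuously on that point. The solution has right derivative $\lim_{h\downarrow0}(\Pi_G\{y+hF(y)\}-y)/h$ at all times [4, Ch. III]. Thus (2.4) is the projected ODE of [13].

**(A3)** All solutions of (2.4) converge to a point $\eta^*$, which is Liapunov stable.

Fix a wall $D$. Call $r(x,y)$ the *resistance* of the edge $(x,y)$, and add resistances along paths. The matrices $P(\zeta)$, $\zeta\in D$, all have the same recurrent classes, which are called the *classes* of the wall.

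**(A4)** At every point $\zeta$ of every wall, $\langle e(\zeta),F(\zeta)\rangle>0$.

**(A5)** At every point $\zeta$ of every wall, each class contains a cycle $x_0,x_1,\dots,x_l=x_0$ of zero resistance with $\sum_{i=1}^lu(\zeta,x_i)>0$.

If $p=1$ and $\eta^*$ is interior, then (A4) follows from (A3), since otherwise a wall would be a rest point. Condition (A5) cannot simply be dropped. If $p=1$ and $u(\zeta,\cdot)\le0$ on a class, then the iterates started at $\zeta$ in that class never move.

### The exponent

Let $u_C(\zeta)$ be the mean of $u(\zeta,\cdot)$ under the invariant law of $P(\zeta)$ on the class $C$.

- The class is *outward* if $u_C<0$ on the whole wall.
- It is a *target* if $\pi(\zeta,C)\,u_C(\zeta)>0$ for some $\zeta$ on the wall.

Targets exist by (A4). They are recurrent near the wall, so every state is joined to every target by a path of finite resistance.

For distinct classes, let $r(C,C')\ge1$ be the least resistance of a path from $C$ to $C'$. The *radius* of a family $\mathcal A$ of classes is

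$$R(\mathcal A)=\min\{r(C,C'):C\in\mathcal A,\ C'\notin\mathcal A\}.$$

Put $\rho(C)=R(\{C\})$ if $p=1$, and $\rho(C)=1$ if $p\ge2$. A *route* is a sequence of distinct classes $C_0,\dots,C_l$, $l\ge0$, with all $r(C_{i-1},C_i)$ finite. Its *cost* is

$$\sum_{i=1}^{l}r(C_{i-1},C_i)-\sum_{i=1}^{l-1}\rho(C_i).\tag{2.5}$$

Let $\kappa$ be the least integer $\ge1$ such that, on every wall, every class is joined to every target by a route of cost at most $\kappa$. In particular, $\kappa=1$ if there are no walls, or if the routes can be chosen with all $r(C_{i-1},C_i)=1$.

### The results

**Theorem 2.1** *Assume (2.1) and (A1)–(A5). If*

$$\sum\nolimits_na_n^\kappa=\infty,\tag{2.6}$$

*then $\lim_n\eta_n=\eta^*$ a.s., for every starting time and initial condition.*

Without walls, (A4) and (A5) are void and (2.6) is part of (2.1). Hence Theorem 2.1 contains [13, Thm. 2.1]. Its main ingredient is the following result, proved in Section 5.

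**Theorem 2.2** *Assume (2.1), (2.6), (A1), (A2), (A4) and (A5). Then $P[\operatorname{dist}(\eta_n,D)\to0]=0$ for every wall $D$.*

The converse, proved in Section 6, requires

$$\sup\nolimits_n\,(a_{n+1}^{-1}-a_n^{-1})<\infty.\tag{2.7}$$

This holds for $a_n=a(n+1)^{-\alpha}$ with $a>0$ and $0<\alpha\le1$.

**Theorem 2.3** *Assume (2.1), (2.7), (A1), (A2) and (A4). Let $\mathcal A$ be a nonempty family of outward classes of a wall $D$, with radius $R$, and suppose $\sum a_n^R<\infty$. If the algorithm is started at a large time $n_0$, on $D$ and in a class of $\mathcal A$, then*

$$P[\operatorname{dist}(\eta_n,D)\to0]\ge1-K\sum\nolimits_{n\ge n_0}a_n^R,$$

*with $K$ independent of $n_0$.*

Call the algorithm *convergent* if the conclusion of Theorem 2.1 holds.

**Corollary 2.4** *Assume (2.1), (2.7) and (A1)–(A5).*

*(i) If some family of outward classes has radius $\kappa$, then the algorithm is convergent if and only if (2.6) holds. This applies when there are walls and each has two classes, one of them outward.*

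*(ii) Suppose that $\sum a_n^2<\infty$ and that on each wall all classes except one, $C^+$, are outward. Then the algorithm is convergent if and only if, on each wall, every class is joined to $C^+$ by a route with all $r(C_{i-1},C_i)=1$.*

**Proof.** By (A4), $\eta^*$ lies on no wall, so (i) follows from Theorems 2.1 and 2.3. In (ii), $C^+$ is the only target of its wall, and the stated condition gives $\kappa=1$. If the condition fails, the classes not so joined to $C^+$ form an outward family of radius at least 2, and Theorem 2.3 applies. □

**Proof of Theorem 2.1.** Let $G_\delta$ be the set of points of $G$ at distance at least $\delta$ from all walls. By (2.2) and (A4), the distance to a nearby wall increases along solutions of (2.4). Hence, for small $\delta$, the set $G_\delta$ is forward invariant and contains a neighborhood of $\eta^*$ in $G$.

The walls are disjoint and the steps tend to zero. By Theorem 2.2, a.s. some $G_{1/i}$ is therefore visited infinitely often. It suffices to fix a small $\delta$ and prove convergence on the event that $G_\delta$ is visited infinitely often. This is a localized form of the usual ODE argument.

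Let $\chi$ be a Lipschitz function equal to 1 on $G_{\delta/2}$ and to 0 near the walls. Off the walls the matrix $I_d-P+\mathbf 1\pi$ is invertible. Thus

$$g=\chi\,P(I_d-P+\mathbf 1\pi)^{-1}(f-F)$$

is Lipschitz on $G$, and it satisfies $P(\chi(f-F)+g)=g$. It follows that

$$Y_i=\chi(\eta_i)\big(f(\eta_i,X_{i+1})-F(\eta_i)\big)$$

is the sum of $g(\eta_i,X_i)-g(\eta_i,X_{i+1})$ and a bounded martingale difference.

Fix $T>0$. Let $\epsilon_n$ be the maximum of $|\sum_{i=n}^ma_iY_i|$ over those $m$ with $\sum_{i=n}^ma_i\le T+1$. Summation by parts shows that the $g$-terms contribute $O(a_n)$. By the maximal form of Azuma's inequality, the martingale part exceeds $\epsilon$ with probability at most $K\exp(-\epsilon^2/(Ka_n))$. These bounds are summable by (2.1), so $\epsilon_n\to0$ a.s.

Let $\eta_n\in G_\delta$, and let $y$ solve (2.4) from $\eta_n$. Interpolate $\eta_n,\eta_{n+1},\dots$ linearly with time steps $a_i$, and let $w$ be the interpolation minus $y$. On step $i$ the interpolation has velocity $f(\eta_i,X_{i+1})-\nu_i$, where $\nu_i\in N_G(\eta_{i+1})$ and $|\nu_i|\le B$. As long as $\eta_i\in G_{\delta/2}$, monotonicity of the normal cone gives

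$$\tfrac12\tfrac{d}{dt}|w|^2\le\langle w,Y_i\rangle+K|w|^2+Ka_n.$$

Since $w$ is bounded and Lipschitz, integration by parts bounds the integral of the first term by $K\epsilon_n$. Gronwall's inequality yields $|w|^2\le K(\epsilon_n+a_n)$. As $y$ stays in $G_\delta$, for large $n$ the iterates cannot leave $G_{\delta/2}$ before time $T$. The bound thus holds on all of $[0,T]$.

Given $\epsilon>0$, choose a ball about $\eta^*$ in $G_\delta$, of radius $\epsilon'$, from which solutions stay within $\epsilon$ of $\eta^*$. By (A3) and compactness, choose $T$ so that all solutions are within $\epsilon'/2$ of $\eta^*$ from time $T-1$ on. After a sufficiently late visit to $G_\delta$, the iterates are in the ball at the end of each successive window of length about $T$. From the second window on they stay within $2\epsilon$ of $\eta^*$. □

## 3. APPLICATIONS AND EXAMPLES

### Models with the same mean dynamics

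Let $G=[0,1]$ and $S=\{1,2,3\}$, and fix an integer $k\ge1$. At each step the chain switches between the blocks $\{1,2\}$ and $\{3\}$ with probability $\eta^k/2$. The next state is uniform on the resulting block. Let

$$f(\eta,1)=1-\eta,\qquad f(\eta,2)=-3-\eta,\qquad f(\eta,3)=2-\eta.$$

For $\eta>0$ the invariant law is $(\frac14,\frac14,\frac12)$, so $F(\eta)=\frac12-\eta$. At the wall $\{0\}$, the class $\{3\}$ is the target. The class $\{1,2\}$ is outward, and the loop at state 1 has positive push. Thus (A1)–(A5) hold with $\kappa=k$.

By Corollary 2.4(i), the algorithm with gains $(n+1)^{-\alpha}$, $0<\alpha\le1$, is convergent if and only if $\alpha\le1/k$. For $k=1$, Theorem 2.1 covers all the gains of [13]. For $k\ge2$, no square-summable sequence satisfying (2.1) and (2.7) gives a convergent algorithm.

Neither $f$ nor the set of invariant laws of $P(\eta)$ depends on $k$. No criterion based only on the ODE or on the differential inclusion can distinguish these cases.

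### Steering the cost

Let $P_0$ and $P_1$ be the transition matrices of two stationary policies. Let $c:S\to\mathbb R$ be a cost, to be steered to the value $V$. The scheme of [13, Sec. 3] is (1.1) with

$$G=[0,1],\qquad P(\eta)=(1-\eta)P_0+\eta P_1,\qquad f(\eta,x)=V-c(x).$$

There each policy must have a single recurrent class. The next result asks this only of their mixture. Write $J(\eta)=\sum_x\pi(\eta,x)c(x)$.

**Theorem 3.1** *Assume the following.*

*(a) $P(1/2)$ has a single recurrent class.*

*(b) $J(0+)<V<J(1-)$, and $J(\eta)=V$ has only one root $\eta^*$ in $(0,1)$.*

*(c) Every recurrent class of $P_0$ contains a $P_0$-cycle of mean cost below $V$, and every recurrent class of $P_1$ contains a $P_1$-cycle of mean cost above $V$.*

*Then $\kappa\le d-1$. For gains satisfying (2.1) and (2.6), a.s.*

$$\eta_n\to\eta^*\qquad\text{and}\qquad\frac1n\sum_{i<n}c(X_i)\to V.$$

*In particular, this holds for $a_n=(n+1)^{-\alpha}$ with $0<\alpha\le1/(d-1)$.*

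**Proof.** Take both end points as walls. All proper mixtures have the same transition graph, so (A2) holds with resistances in $\{0,1,\infty\}$. A simple path has at most $d-1$ edges, which bounds $\kappa$. Since $F=V-J$, (b) gives (A3) and (A4), while (c) is (A5). Theorem 2.1 now gives the first limit.

Let $h-P(\eta^*)h=c-V$. Then $c(X_n)-V=h(X_n)-E[h(X_{n+1})\mid\mathcal F_n]+o(1)$ a.s. The second limit follows from the strong law for bounded martingale differences. □

## 4. SOME REGULARITY RESULTS

For a stochastic matrix with a single recurrent class, the invariant mass of $x$ is proportional to the total weight of the spanning trees directed towards $x$. The weight of a tree is the product of its transition probabilities. This is the *tree formula* [8, Ch. 6, §3].

Near a wall, call a function *regular* if it is identically zero or has the form $\varphi^iq$, with $i$ an integer and $q$ positive, Lipschitz and bounded away from zero. Sums, products and quotients (with nonzero denominator) of regular functions are regular. A bounded regular function is Lipschitz.

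**Lemma 4.1** *Under (A1)–(A2), $\pi$ and $F$ extend to Lipschitz mappings on $G$. Near a wall $D$, each $\pi(\cdot,x)$ is regular. For $\zeta\in D$, the law $\pi(\zeta)$ is a mixture of the invariant laws of the classes, with support independent of $\zeta$.*

**Proof.** Off the walls, the tree formula has a positive denominator, so $\pi$ is locally Lipschitz. Near a wall it shows that $\pi(\cdot,x)$ is regular. Being bounded, this function is Lipschitz there, and it vanishes either everywhere or nowhere on $D$. By continuity, $\pi(\zeta)$ is invariant for $P(\zeta)$. □

Fix a wall $D$, and let $S_*$ be the recurrent class of $P(\eta)$ for small $\varphi(\eta)>0$. For $x\in S_*$, let $\varphi^{\lambda(x)}$ be the order of $\pi(\eta,x)$. The stationary *flow* $\pi(\eta,x)p_{xy}(\eta)$ along an edge has order $\varphi^{\lambda(x)+r(x,y)}$. Call this exponent the *level* of the edge, and let $j^*$ be the largest finite level.

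For $0\le j\le j^*$, let $\Gamma_j$ be the graph with vertex set $\{x\in S_*:\lambda(x)\le j\}$ and with the edges of level at most $j$. Such an edge has both ends in the vertex set, because $\pi(y)\ge\pi(x)p_{xy}$. In particular, the flow out of a connected component of $\Gamma_j$ is $O(\varphi^{j+1})$.

**Lemma 4.2** *The connected components of $\Gamma_j$ are strongly connected. Under (A4), for each $\zeta\in D$ there are components $A_j$ of $\Gamma_j$ such that $A_0\subset A_1\subset\dots\subset A_{j^*}=S_*$ and*

$$\sum\nolimits_{x\in A_j}\pi(\zeta,x)u(\zeta,x)>0,\qquad0\le j\le j^*.\tag{4.1}$$

*The set $A_0$ is a target.*

**Proof.** Suppose $(x,y)$ is an edge of $\Gamma_j$ and $x$ cannot be reached from $y$ in $\Gamma_j$. The set of states that can be so reached then receives a flow of at least $K^{-1}\varphi^j$ and emits $O(\varphi^{j+1})$. This contradicts stationarity.

For $j=j^*$, (4.1) is (A4). The sum (4.1) over $A_{j+1}$ splits into the corresponding sums over the components of $\Gamma_j$ contained in $A_{j+1}$. One of these is positive, and it defines $A_j$. Finally, the components of $\Gamma_0$ are the classes charged by $\pi(\zeta)$. □

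Fix $\zeta$ and these sets. For $x,y\in A_j$, put

$$\vartheta_j(\eta,x)=\sum_{x'\notin A_j}p_{xx'}(\eta),\qquad Q_j(\eta;x,y)=\frac{p_{xy}(\eta)}{1-\vartheta_j(\eta,x)}.$$

For small $\varphi>0$ the matrix $Q_j$ is irreducible on $A_j$. Let $\mu_j$ be its invariant law, and write $\bar u_j=\mu_ju$ and $\bar\vartheta_j=\mu_j\vartheta_j$.

**Lemma 4.3** *The following hold for small $\varphi>0$.*

*(i) $\vartheta_j\le K\varphi$, $\bar\vartheta_j\le K\varphi^{j+1}$ and $\vartheta_{j^*}=0$.*

*(ii) Near $\zeta$, all $\bar u_j$ are bounded below by a positive constant.*

*(iii) There are functions $g_j(\eta,x)$ and $h_j(\eta,x)$, $x\in A_j$, such that $\varphi^jg_j$ and $h_j$ are bounded and Lipschitz in $\eta$, and*

$$Q_j(u+g_j)-g_j=\bar u_j,\qquad h_j-Q_jh_j=\vartheta_j-\bar\vartheta_j.\tag{4.2}$$

**Proof.** For $x\in A_j$ one has $\pi(x)\vartheta_j(x)\le K\varphi^{j+1}$ and $\pi(x)\ge K^{-1}\varphi^j$. Hence $\vartheta_j\le K\varphi$. The set $S_*$ is closed, so $\vartheta_{j^*}=0$.

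Put $\psi=\mu_j/((1-\vartheta_j)\pi)$ on $A_j$. The stationary flow of $Q_j$ along $(x,y)$ is then $\psi(x)\pi(x)p_{xy}$. Let $\psi'>\psi''$ be consecutive values of $\psi$, and split $A_j$ into $A'=\{\psi\ge\psi'\}$ and $A''=\{\psi\le\psi''\}$. Write $\Phi$ for the stationary flow of $P$ between two sets. Stationarity of $\mu_j$ and of $\pi$ gives

$$\psi'\,\Phi(A',A'')\le\psi''\,\Phi(A'',A'),\qquad\Phi(A'',A')\le\Phi(A',A'')+K\varphi^{j+1}.$$

By Lemma 4.2, $\Phi(A',A'')\ge K^{-1}\varphi^j$, so $\psi'/\psi''\le1+K\varphi$. Since $\psi$ takes at most $d$ values,

$$\mu_j(x)=\frac{\pi(x)}{\pi(A_j)}\,(1+O(\varphi)).$$

This completes (i), and with (4.1) it gives (ii).

Let $M(x,y)$ be the mean time for $Q_j$ to reach $y$ from $x$, with $M(y,y)=0$. For $x\ne y$, replace row $y$ of $Q_j$ by the unit mass at $x$, and let $\mu'$ be the resulting invariant law. Kac's formula gives $M(x,y)=\sum_{x'\ne y}\mu'(x')/\mu'(y)$. By the tree formula, $M(x,y)$ and $\mu_j(y)$ are regular.

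If $(x,y)$ is an edge of $\Gamma_j$, Wald's identity for the excursions from $x$ gives

$$M(x,y)\le\frac1{\mu_j(x)Q_j(x,y)}\le K\varphi^{-j}.$$

Adding along paths extends the bound $K\varphi^{-j}$ to all pairs in $A_j$. Thus $\varphi^jM$ is Lipschitz.

The first-step equations and Kac's formula show that, for every function $v$,

$$h^v(x)=-\sum\nolimits_y\mu_j(y)M(x,y)v(y)$$

solves $h^v-Q_jh^v=v-\mu_jv$. Take $g_j=Q_jh^u$ and $h_j=h^{\vartheta_j}$. Then (4.2) holds and $\varphi^jg_j$ is Lipschitz. The function $-h_j$ is regular and at most $K\varphi^{-j}\bar\vartheta_j\le K\varphi$, so it is Lipschitz too. □

## 5. A PROOF OF THEOREM 2.2

Fix a wall $D$, and take $\delta_0$ so small that the preceding statements hold on $\{\varphi\le2\delta_0\}$. Call $\varphi_n=\varphi(\eta_n)$ the *height*, and put $s_n=\varphi_n+a_n$. Note that $s_{n+i}\le B(1+i)s_n$. All the lemmas below concern sufficiently large $n$.

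### Moves near the wall

**Lemma 5.1** *Suppose that $\varphi_n\le\delta_0$ and that $X_n$ lies in a class $C$.*

*(i) For each $L\ge1$ there are constants $\ell,K$ such that, with conditional probability at least $K^{-1}$, some $m\in[n,n+\ell]$ has $X_m\in C$ and $\varphi_m\ge La_m$.*

*(ii) There are constants $\ell,K$ with the following property. If $r=r(C,C')<\infty$, and either $\varphi_n\ge2Bd\,a_n$ or $a_{n+\ell}\ge a_n/2$, then the chain visits $C'$ by time $n+\ell$ with conditional probability at least $K^{-1}s_n^r$.*

**Proof.** (i) Use (A5) and compactness, reducing $\delta_0$ if necessary. There is a constant $v>0$ such that $C$ contains a simple cycle of zero resistance on which $u(\eta_n,\cdot)$ has mean at least $2v$. Start the cycle at a point where the partial sums of $u(\eta_n,\cdot)-2v$ are smallest. All partial sums along the repeated cycle are then nonnegative.

Let the chain go to this point in fewer than $d$ steps of zero resistance, and then follow the cycle for $l=\lceil L/v\rceil$ steps, ending at time $m$. This has probability at least $K^{-1}$. For large $n$, (2.2) shows that during the last $l$ steps

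$$\varphi_{i+1}\ge\varphi_i+a_i\big(u(\eta_n,X_{i+1})-v\big).$$

Since the gains decrease, Abel summation over these steps gives $\varphi_m\ge v\sum a_i\ge La_m$.

(ii) From each state of $C$ there is a path to $C'$ with resistance $r$ and fewer than $d$ edges. If $\varphi_n\ge2Bd\,a_n$, the heights along it are at least $\varphi_n/2\ge s_n/4$, and (2.3) gives the bound.

Otherwise, apply (i) first with $L=2Bd$, and then follow such a path. Let $\ell$ bound the total number of steps. The heights along the path are at least $a_m\ge a_{n+\ell}\ge a_n/2\ge K^{-1}s_n$. □

For an integer $k$, let $E_n^k$ be the event that, for some $l\ge1$:

- the path $X_n,\dots,X_{n+l}$ has resistance at least $k$;
- the states $X_{n+1},\dots,X_{n+l-1}$ lie in no class;
- the heights $\varphi_n,\dots,\varphi_{n+l-1}$ are at most $\delta_0$.

**Lemma 5.2** *Under (A1)–(A2), $P[E_n^k\mid\mathcal F_n]\le K_ks_n^k$ for every $k\ge0$.*

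**Proof.** Use induction on $k$, the case $k=0$ being trivial. Every state is joined to a class by a path of zero resistance with fewer than $d$ edges. Hence the probability of avoiding the classes for $i$ steps, at heights at most $\delta_0$, is at most $K\beta^i$ for some $\beta<1$.

Suppose that the first edge of positive resistance is taken from time $n+i$ and has resistance $r$. If $r<k$, then $E_{n+i+1}^{k-r}$ must occur. Summing over $i$ and over the finitely many values of $r$ gives the bound

$$K\sum_i\sum_r\beta^i\big((2+i)s_n\big)^{\max(r,k)}\le K_ks_n^k,$$

since $s_n$ is bounded. □

### Leaving the wall

**Lemma 5.3** *For each $\zeta\in D$ there are a target $C(\zeta)$ and positive constants $\delta,\gamma,\theta$ such that*

$$P\Big[\sup_{i\ge n}\varphi_i\ge\gamma\delta\ \Big|\ \mathcal F_n\Big]\ge\theta\qquad\text{on }\{X_n\in C(\zeta),\ |\eta_n-\zeta|<\delta/2\}.$$

**Proof.** Take the sets $A_j$ of Lemma 4.2 and put $C(\zeta)=A_0$. The plan is to confine the chain to $A_j$ while that set mixes fast enough for averaging, and to show that this confinement costs only a bounded factor in probability.

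Choose $\gamma\le1/3$ and $\delta\le1/2$ so that Lemma 4.3 applies within distance $4B\delta$ of $\zeta$, with $\bar u_j\ge3\gamma$ and $\vartheta_j\le1/2$ there. Let $L\ge2B/\gamma$ be a constant, to be fixed in Step 2. In Steps 1–3 the constants $K$ do not depend on $L$.

By Lemma 5.1(i), it suffices to bound the probability from below when the algorithm starts at a time $m$ with

$$X_m\in A_0,\qquad|\eta_m-\zeta|<\delta,\qquad\varphi_m\ge La_m.$$

*Step 1: the confined process.* For $n\ge m$ put $z_n=\varphi_m+\sum_{i=m}^{n-1}a_i$, and let $N$ be the first $n$ with $z_n\ge\delta$. Then $a_n\le z_n/L$, $z_{n+1}\le2z_n$ and $\varphi_n\le Bz_n$. Up to time $N$, one has $z_n\le1$ and $|\eta_n-\zeta|\le3B\delta$.

For $m\le n<N$, define

$$j(n)=\max\{j\le j^*:z_n^{j+1}\ge La_n\}.$$

This is a deterministic nondecreasing sequence of nonnegative integers. Call the interval $\{n:j(n)=j\}$ *stage* $j$.

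Let $\sigma$ be the first $n\ge m$ with $\varphi_n<\gamma z_n$, and put $\tau=\min(\sigma,N)$. Under a new law $\tilde P$, run (1.1) up to time $\tau$ with $Q_{j(n)}(\eta_n)$ in place of $P(\eta_n)$. This is possible because the sets $A_j$ are nested.

For $n<\tau$ one has $\varphi_n\ge\gamma z_n\ge2Ba_n$. Thus $\varphi_{n+1}\ge\gamma z_n/2$, and the positive part in (2.2) is inactive. Put

$$\Delta_n=\sum_{i=m}^{n-1}a_i\big(u(\eta_i,X_{i+1})-\bar u_{j(i)}(\eta_i)\big),$$

so that $|\Delta_n|\le2Bz_n$. Summing (2.2) gives $\varphi_\tau\ge3\gamma z_\tau+\Delta_\tau-Kz_\tau/L$. For large $L$, it follows that

$$|\Delta_\tau|\ge\gamma z_\tau\qquad\text{on }\{\sigma\le N\}.\tag{5.1}$$

*Step 2: the confined process climbs.* Put $H_n=2a_n\Delta_n/z_n^2$. Since $z_n$ increases, for $n<\tau$ in stage $j$,

$$\frac{\Delta_{n+1}^2}{z_{n+1}^2}-\frac{\Delta_n^2}{z_n^2}\le H_n\big(u(\eta_n,X_{n+1})-\bar u_j(\eta_n)\big)+K\frac{a_n^2}{z_n^2}.\tag{5.2}$$

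By (4.2), the first term on the right has the same conditional mean under $\tilde P$ as

$$H_n\big(g_j(\eta_n,X_n)-g_j(\eta_n,X_{n+1})\big).\tag{5.3}$$

Lemma 4.3(iii) and the lower bounds on the heights give, for $x\in A_j$,

$$|H_ng_j(\eta_n,x)|\le Ka_nz_n^{-j-1},$$

$$|H_{n+1}g_j(\eta_{n+1},x)-H_ng_j(\eta_n,x)|\le K(a_n-a_{n+1})z_n^{-j-1}+Ka_n^2z_n^{-j-2}.$$

Let $t$ be the first index of the stage, so that $a_tz_t^{-j-1}\le1/L$. Over the stage,

$$\sum(a_n-a_{n+1})z_n^{-j-1}\le\frac1L,\qquad\sum a_n^2z_n^{-j-2}\le Ka_t\int_{z_t}^\infty z^{-j-2}\,dz\le\frac KL.$$

Summation by parts therefore bounds the sum of (5.3), over the part of the stage before $\tau$, by $K/L$ on every path. The last terms of (5.2) obey the same bound.

There are at most $j^*+1$ stages, so $\tilde E[\Delta_\tau^2/z_\tau^2]\le K/L$. In view of (5.1), $L$ can now be fixed so that

$$\tilde P[\sigma\le N]\le1/4.\tag{5.4}$$

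*Step 3: the cost of confinement.* Put $\Theta=\sum_{n=m}^{\tau-1}\vartheta_{j(n)}(\eta_n,X_n)$. Stage $j^*$ contributes nothing. For $j<j^*$, use the second equation of (4.2) and sum by parts. Since $h_j$ is bounded and Lipschitz, the expected contribution of stage $j$ is at most

$$K+K\sum_{\text{stage }j}\big(a_n+z_n^{j+1}\big).$$

The gains add up to at most 1. If $t'$ is the last index of the stage, then $z_{t'}^{j+2}<La_{t'}$, and the stage has at most $2z_{t'}/a_{t'}$ indices. Hence $\sum z_n^{j+1}\le2L$ over the stage. Consequently $\tilde E\Theta\le KL$.

By Markov's inequality and (5.4), the event $\{\sigma>N,\ \Theta\le4KL\}$ has $\tilde P$-probability at least $1/2$. For each path in this event, the ratio of its $P$-probability to its $\tilde P$-probability is

$$\prod_{n=m}^{N-1}\big(1-\vartheta_{j(n)}(\eta_n,X_n)\big)\ge e^{-2\Theta}\ge e^{-8KL}.$$

On these paths $\varphi_N\ge\gamma\delta$, which proves the lemma. □

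### Reaching a target

The conditional Borel–Cantelli lemma is used in the following form. For nonnegative random variables $\xi_n$, a.s.

$$\sum E[\xi_n\mid\mathcal F_n]<\infty\quad\Longrightarrow\quad\sum\xi_n<\infty.\tag{5.5}$$

The reverse implication holds a.s. if the $\xi_n$ are uniformly bounded and $\mathcal F_{n+\ell}$-measurable for a fixed $\ell$. The first assertion follows by stopping the sum of conditional means. The second is Lévy's theorem, applied to each residue class modulo $\ell$.

**Proof of Theorem 2.2.** All statements below hold a.s. on $\Omega_D=\{\varphi_n\to0\}$. By Lévy's zero-one law, the conditional probability in Lemma 5.3 tends to zero there. Hence, for each fixed $\zeta\in D$,

$$X_n\in C(\zeta)\ \text{ and }\ |\eta_n-\zeta|<\delta(\zeta)/2\quad\text{hold together only finitely often.}\tag{5.6}$$

The aim is to contradict (5.6).

For a point $\zeta\in D$, a class $C$, a radius $\epsilon$ and integers $b,k\ge0$, put

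$$W(C,\epsilon,b,k)=\sum\nolimits_na_n^b\,s_n^k\,I(X_n\in C,\ |\eta_n-\zeta|<\epsilon).$$

Call $n$ an *entrance* to $C$ if $X_n\in C$ and the last class visited before time $n$ is a different one. Let $W'(C,\epsilon,b)$ be the sum of $a_n^b$ over the entrances to $C$ with $|\eta_n-\zeta|<\epsilon$.

*Step 1: from occupation to entrances.* If $r=r(C,C')<\infty$, then

$$W(C,\epsilon,b,r)=\infty\quad\Longrightarrow\quad W'(C',2\epsilon,b)=\infty.\tag{5.7}$$

Take $\ell$ from Lemma 5.1(ii), and call $n$ *exceptional* if $a_{n+\ell}<a_n/2$. At most $\ell$ exceptional indices have $a_n$ in any one interval $(2^{-i-1},2^{-i}]$, so their gains are summable.

Discard from $W$ the exceptional indices for which $b\ge1$ or $\varphi_n<2Bd\,a_n$. Their terms are $O(a_n)$, so the sum stays infinite. For each remaining index counted in $W$, let $\xi_n$ be $a_{n+\ell}^b$ times the indicator of a visit to $C'$ during $(n,n+\ell]$. Put $\xi_n=0$ otherwise.

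By Lemma 5.1(ii), $E[\xi_n\mid\mathcal F_n]\ge K^{-1}a_n^bs_n^r$ for the large remaining indices. Thus $\sum\xi_n=\infty$. Each such visit implies an entrance to $C'$ during $(n,n+\ell]$, within $2\epsilon$ of $\zeta$ when $n$ is large. Each entrance is counted at most $\ell$ times, and (5.7) follows.

*Step 2: from entrances to occupation.* If $\rho(C)<\infty$, then

$$W'(C,2\epsilon,b)=\infty\quad\Longrightarrow\quad W(C,3\epsilon,b,\rho(C))=\infty.\tag{5.8}$$

Let $n_1<n_2<\dots$ be the entrances counted in $W'$. Since the gains decrease, $\sum_ia_{m_i}^b=\infty$ for any choice of $m_i\in[n_i,n_{i+1})$.

Suppose $p\ge2$. Let $m_i$ be the end of the stretch, beginning at $n_i$, on which $X_n\in C$ and $|\eta_n-\zeta|<3\epsilon$. A stretch ends because the iterate leaves the ball or because the chain leaves $C$. The sum $\sum a_{m_i}^b$ diverges over at least one of these two kinds.

- A stretch of the first kind has $\sum a_n\ge\epsilon/B$. It therefore contributes at least $a_{m_i}^b\epsilon/B$ to $W(C,3\epsilon,b,1)$.
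- For the second kind, the one-step probability of leaving $C$ is at most $Ks_n$. Apply (5.5) to the indicators of these exits, weighted by $a_n^b$.

In both cases $W(C,3\epsilon,b,1)=\infty$.

Suppose $p=1$. Then $\eta_n$ converges to a point of the finite set $D$, and so eventually stays within $3\epsilon$ of $\zeta$. Between two entrances the chain passes from $C$ to another class. Hence, for large $i$, some $m_i\in[n_i,n_{i+1})$ has $X_{m_i}\in C$ and $E_{m_i}^{\rho(C)}$ occurs. Lemma 5.2 and (5.5) give (5.8).

*Step 3: conclusion.* Cover $D$ by finitely many open balls with centers $\zeta$ and radii $\epsilon(\zeta)=3^{-d}\delta(\zeta)/2$. Near the wall, the chain visits a class within $d$ steps with probability at least $K^{-1}$. By (2.6) and the reverse of (5.5), the sum of $a_n^\kappa$ over the times spent in classes is infinite. Thus some center $\zeta$ and some class $C_0$ satisfy

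$$W(C_0,\epsilon,\kappa,0)=\infty,\qquad\epsilon=\epsilon(\zeta).$$

If $C_0=C(\zeta)$, this contradicts (5.6). Otherwise take a route $C_0,\dots,C_l=C(\zeta)$ of cost at most $\kappa$. Write $r_i=r(C_{i-1},C_i)$, and define

$$b_1=\kappa-r_1,\qquad b_{i+1}=b_i+\rho(C_i)-r_{i+1}.$$

Since $r_{i+1}\ge\rho(C_i)$, (2.5) gives $b_1\ge\dots\ge b_l\ge0$. Since $s_n\ge a_n$,

$$W(C_0,\cdot,b_1,r_1)\ge W(C_0,\cdot,\kappa,0),\qquad W(C_i,\cdot,b_{i+1},r_{i+1})\ge W(C_i,\cdot,b_i,\rho(C_i)).$$

Applying (5.7) and (5.8) alternately along the route gives $W'(C(\zeta),3^l\epsilon,b_l)=\infty$. As $l<d$, this again contradicts (5.6). Only finitely many a.s. statements have been used, so $P[\Omega_D]=0$. □

## 6. A PROOF OF THEOREM 2.3

Keep the notation of Section 5. Let $P^0(\eta)$ be obtained from $P(\eta)$ by deleting the edges of positive resistance and normalizing the rows. It is Lipschitz near $D$, and $P=P^0+O(\varphi)$.

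Define a Lipschitz function $g(\eta,x)$ as follows.

- On each class of $\mathcal A$, solve the Poisson equation so that $P^0(u+g)-g$ equals the stationary mean of $u$ on that class. This mean is negative near $D$.
- On the other classes, put $g=0$.
- On the remaining states, which are transient for $P^0$, solve the invertible linear system $P^0(u+g)-g=-1$.

Add a constant so that $g\ge1$. There are then $v>0$ and $\delta\le\delta_0$ such that

$$P(u+g)-g\le-v\tag{6.1}$$

whenever $\varphi\le\delta$ and the state is not in a class outside $\mathcal A$. Let $\tau$ be the first time at which one of these two conditions fails.

Put $Z_n=\varphi_n+a_ng(\eta_n,X_n)$. For $n<\tau$ one has $s_n\le Z_n\le Ks_n$ and $|Z_{n+1}-Z_n|\le Ka_n$. If also $\varphi_n\ge Ba_n$, then (2.2), (6.1) and the monotonicity of the gains give

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\le-va_n/2,$$

provided $n_0$ is large. If $\varphi_n<Ba_n$, then $Z_n\le Ka_n$.

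Expand $Z_{n+1}^{R+1}$ about $Z_n$. The second-order remainder is at most $Ka_n^2Z_n^{R-1}$, and Young's inequality absorbs it. In both cases there is $v'>0$ such that

$$E[Z_{n+1}^{R+1}-Z_n^{R+1}\mid\mathcal F_n]\le-2v'a_nZ_n^R+Ka_n^{R+1}.$$

Let $\Lambda_n=Z_n^{R+1}/a_n$. By (2.7), $\Lambda_{n+1}\le Z_{n+1}^{R+1}/a_n+KZ_n^{R+1}$. Decrease $\delta$ and increase $n_0$ so that $KZ_n\le v'$ for $n<\tau$. Then

$$E[\Lambda_{n+1}-\Lambda_n\mid\mathcal F_n]\le-v'Z_n^R+Ka_n^R\qquad\text{on }\{n<\tau\}.$$

Put $\epsilon_0=\sum_{n\ge n_0}a_n^R$. Since $\Lambda_{n_0}\le Ka_{n_0}^R$, summation and Fatou's lemma yield

$$E[\Lambda_\tau I(\tau<\infty)]+v'E\sum_{n_0\le n<\tau}Z_n^R\le K\epsilon_0.\tag{6.2}$$

If $\tau<\infty$ and $\varphi_\tau>\delta$, then $\Lambda_\tau\ge\delta^{R+1}$. By (6.2), this event has probability at most $K\epsilon_0$.

If $X_\tau$ lies in a class outside $\mathcal A$, let $n<\tau$ be the last visit to a class of $\mathcal A$. Then $E_n^R$ occurs. By Lemma 5.2 and (6.2), this case has probability at most

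$$K\,E\sum_{n_0\le n<\tau}s_n^R\le K\epsilon_0.$$

Thus $P[\tau=\infty]\ge1-K\epsilon_0$. On $\{\tau=\infty\}$, (6.2) shows that $\sum Z_n^R<\infty$ a.s., whence $\varphi_n\to0$. □

## 7. CONCLUDING REMARKS

The two ends of the range of gains serve different purposes. The condition $a_n\log n\to0$ is used only away from the walls, where it makes the iterates follow the ODE. The condition $\sum a_n^\kappa=\infty$ releases them from the walls. Since $\kappa$ is finite, every model satisfying (A1)–(A5) admits convergent gains, namely $(n+1)^{-\alpha}$ with $0<\alpha\le1/\kappa$.

The exact threshold has been identified only in the situations of Corollary 2.4. In general, Theorems 2.1 and 2.3 leave a gap between $\kappa$ and the largest radius of an outward family. The results also do not cover walls that meet at a corner, resistances that change along a wall, or loss of ergodicity in the interior of $G$.
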